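# Order-Optimal Worst Case Delay Against T-Slot Lookahead: An $N^{3/2}$ Law for Acyclic Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider one session crossing an $N$-node network with bounded node rates and arbitrarily varying links. We determine the worst case delay needed to come within a small $\delta$ of the utility of a $T$-slot lookahead policy, for a fixed strictly increasing concave utility of finite slope. Over the worst acyclic link set with at most $H$ hops per path, the answer is $\Theta(N\min\{H,\sqrt N\}\,T/\delta^2)$ for $N\ge32$ and $H,T\ge4$. Neely's persistent-service algorithm guarantees $O(N^2HT/\delta^2)$. Our lower bound covers all causal algorithms, including randomized ones. It is attained by a deterministic centralized algorithm that combines backpressure with debts on links. If cycles are allowed, the answer becomes $\Theta(N^2T/\delta^2)$. We also find the optimal order in both cases for networks without interference.**

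***Index Terms*— Queueing analysis, lower bounds, backpressure, worst case delay, wireless networks**

## I. INTRODUCTION

This paper asks how the worst case delay of a near-optimal scheduler must grow with: (i) the number of nodes, (ii) the hop count, and (iii) the desired accuracy, when links vary arbitrarily. The question comes from the multi-hop theorem of Neely [1]. That theorem confines each session to a link set whose paths have at most $H$ hops, so the link set is acyclic. It guarantees bounded delay, with utility close to that of the $T$-slot lookahead policy of [2].

For one session with unit node rates, the analysis in [1] gives delay $O(HV/\epsilon)$ and utility loss $O(NT/V+N\epsilon)$, where $V$ and $\epsilon$ are tunable. The first loss term is the drift constant divided by $V$. The second bounds the cost of the persistent-service constraints that [1] imposes on the lookahead policy. Loss $\delta$ is therefore guaranteed at delay $O(N^2HT/\delta^2)$, which can be cubic in $N$. We show that the optimal delay has the following order, for one session, small $\delta$, and the worst link set in each class. Theorem 1 gives the precise statement.

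| | Acyclic, at most $H$ hops | Unrestricted link set |
|---|---|---|
| General interference | $N\min\{H,\sqrt N\}\,T/\delta^2$ | $N^2T/\delta^2$ |
| No interference | $T\min\{NH/\delta^2,\ (N/\delta)^{3/2},\ N^2/\delta\}$ | $N^2T/\delta$ |

Thus hops beyond $\sqrt N$ cost nothing in an acyclic network. Acyclicity serves in [1] to add up per-node delays, but it also lowers the optimal exponent of $N$ from $2$ to $3/2$.

Two earlier methods lead to quadratic upper bounds. Backpressure and balancing algorithms [3][4][5] keep a queue at each node, and near-optimal throughput is obtained in [5] with buffers that grow with path length. Our $NH$ bound, and its $N^2$ version for unrestricted link sets, adapt this method. Tracking algorithms [6][7] replay decisions that were optimal in hindsight. Our $N^2T/\delta$ upper bound applies that idea to each link separately. Neither analysis gives a subquadratic bound for a network that is both deep and dense.

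The closest lower bounds concern unrestricted topologies. Balancing is shown in [8] to store essentially the fewest packets possible for lossless routing to one receiver. The lower right entry of the table is a deadline analogue of that result. An online algorithm is shown in [9] to lose a factor of order $N$ against an offline one with equal buffers. The adversary there connects nodes in the order of their backlogs, which a fixed acyclic link set does not permit. In [7], the sum of regret and backlog is bounded below by a multiple of the window length, with the network size held constant. The main new results here are the acyclic lower bounds and the subquadratic algorithms that match them.

Our lower bound combines finely tuned link rates, which were used against one-hop schedulers in [6], with a random walk argument of the kind common in online learning. Our algorithm uses exponential link prices [10], virtual queues that are charged along a whole path at once [11], counters kept separately from actual data [12], and the auxiliary variables of [1].

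Section II gives the model and the main theorem. Section III proves the lower bounds, and Sections IV and V prove the upper bounds.

## II. FORMULATION FOR MULTI-HOP NETWORKS

Time is slotted, and there are $M$ sessions. Session $m$ has a source, a different destination, and a set $\mathcal L^{(m)}$ of acceptable directed links on $N_m$ nodes. When discussing one session we omit $m$, and write $s$ and $d$ for its source and destination. Links entering $s$ or leaving $d$ are useless and are deleted.

On slot $t$ the controller observes arrivals $A_m(t)\in[0,1]$ and a nonempty compact set $\Gamma(t)$ of non-negative link rate matrices. In each matrix, the total rate into any node and the total rate out of any node are at most 1. The sample paths are otherwise arbitrary. The network has *no interference* if each $\Gamma(t)$ is a single matrix $(\hat\mu_e(t))$.

The controller admits $R_m(t)\in[0,A_m(t)]$, chooses $\mu(t)\in\Gamma(t)$, and offers rates $\mu^{(m)}_e(t)\ge0$ on acceptable links, with $\sum_m\mu_e^{(m)}(t)\le\mu_e(t)$. For a given session, let $I_n(t)\le 1$ be the rate offered or admitted into node $n\neq d$, and let $O_n(t)$ be the rate offered out of it. Queues start empty and satisfy:

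$$Q_n(t+1)\le\max[Q_n(t)-O_n(t),0]+I_n(t)\tag{1}$$

Stored data may be dropped at any time. An algorithm has *worst case delay $W$* if data admitted on slot $t$ is always delivered or dropped by the end of slot $t+W$. Let $\overline y_m(t)$ be the amount delivered in the first $t$ slots, divided by $t$. Each session has a continuous, concave, non-decreasing utility $g_m$ on $[0,1]$, with maximum slope $\nu_m\in(0,\infty)$.

### A. The T-Slot Lookahead Utility

Frame $k$ consists of slots $kT,\ldots,kT+T-1$. The lookahead policy knows the whole frame and may use the convex hull of each $\Gamma(\tau)$. For each session, it must satisfy $\sum_\tau I_n(\tau)\le\sum_\tau O_n(\tau)$ over the frame at every $n\ne d$. Let $util_k^*(T)$ be the largest value of $\sum_m g_m(r_m^*)$ it can achieve, where $r_m^*$ is its average admission rate on the frame. This is the lookahead problem of [1] with $\epsilon=0$.

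Give each session an artificial node $o$ and an *admission link* $(o,s)$. A *route* is a simple path from $o$ to $d$. Let $\mu_e^*(\tau)$ be the rates that the lookahead policy offers to the session, and put $\mu^*_{(o,s)}(\tau)=A(\tau)$. Summing the node constraints shows that every cut has total capacity at least $Tr^*$ over the frame. By the max-flow min-cut theorem, there are route rates $f_\pi\ge0$ with:

$$\sum_\pi f_\pi=r^*\le1,\qquad T\sum_{\pi\ni e}f_\pi\le\sum_{\tau}\mu_e^*(\tau)\quad\text{for all }e\tag{2}$$

### B. The Optimal Tradeoff

The *gap* of an algorithm is the supremum, over sample paths fixed in advance, of:

$$\limsup_{K\to\infty}\left[\frac1K\sum_{k=0}^{K-1}util_k^*(T)-\mathbb E\sum_m g_m(\overline y_m(KT))\right]$$

The expectation is over any randomness in the algorithm. For a given link set, take the infimum of the gap over causal algorithms with worst case delay $W$. These may know $T$ and the link set. The *optimal gap* of a class of link sets is the largest such infimum in the class.

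*Theorem 1:* Consider one session with a strictly increasing utility $g$, on at most $N$ nodes. Let $N\ge32$, $H\ge4$, $T\ge4$, $W\ge1$ be integers, and put $x=T/W$. Up to positive constant factors that depend only on $g$, the optimal gap is:

(a) $\min\{1,\sqrt{N\min\{H,\sqrt N\}\,x}\}$ for acyclic link sets with at most $H$ hops per path.

(b) $\min\{1,N\sqrt x\}$ for unrestricted link sets.

(c) $\min\{1,\sqrt{NHx},\,Nx^{2/3},\,N^2x\}$ for the class in (a) with no interference.

(d) $\min\{1,N^2x\}$ for the class in (b) with no interference.

The lower bounds in (a) and (b) use only node-exclusive interference, in which the active links must form a matching. They hold even if the algorithm may time-share within a slot. The lower bounds in (c) and (d) use only ON/OFF links. Solving for $W$ gives the table in Section I.

### C. Discussion of the Benchmark

The lookahead policy may forward data before receiving it within a frame, but this does not account for the lower bounds. Consider a physical controller that knows each frame in advance and can time-share. It can offer exactly the flow (2), so that the net input of each node returns to zero after every frame. Its total backlog is then at most $N(2T+1)$, by the argument of Lemma 5 below. Dropping this backlog every $W$ slots gives a gap of $O(NT/W)$. The remainder of the loss in Theorem 1 is the cost of not knowing the future.

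## III. A LOWER BOUND FOR ALL CAUSAL ALGORITHMS

We give each node a value in $[0,1]$ per unit of stored data. Some values follow fair random walks, so no algorithm gains from their movement in expectation. In each frame, $h$ relays must choose between receiving and transmitting, at rates that make the two choices equally valuable. A coin then determines which choice was right.

### A. The Network

Fix integers $1\le h\le D$, $C\ge1$, and $q\ge1$. Besides $s$ and $d$, there are:

- *Anchors* $b_{i,j}$, for $0\le i\le h$ and $0\le j<2D$.
- *Relays* $a_i^c$, for $1\le i\le h$ and $1\le c\le C$. The relays with a given $c$ form *convoy* $c$.

The link set consists of $(s,d)$ and all links of the forms:

$$(s,b_{0,j}),\qquad(b_{i-1,j},a_i^c),\qquad(a_i^c,b_{i,j}),\qquad(b_{h,j},d)$$

It is acyclic, its paths have at most $2h+2$ hops, and it has at most $2+4hD+Ch$ nodes.

### B. The Sample Paths

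Let $A(t)=1$ for all $t$. On each slot the controller may activate any matching, at the rates specified below. All unspecified rates are zero. Each frame begins with four parts of $T_0=\lfloor T/4\rfloor\ge T/7$ slots each. In an *idle frame*, link $(s,d)$ has rate 1 in the fourth part.

Time is divided into cycles. A cycle consists of $C$ stages of $S=\lceil q^2D^2/2\rceil$ frames each, followed by $\lceil W/T\rceil$ idle frames. Convoy $c$ has an offset $\xi_c$, which is reset to $D$ at the start of each cycle.

A frame of stage $c$ is idle if it starts with $\xi_c\in\{0,2D\}$. Otherwise it is *active*. In that case, write the starting offset as $\xi_c=j+u$, with $j$ an integer and $0\le u<1$. The frame uses the path:

$$s\to b_{0,j}\to a_1^c\to b_{1,j}\to\cdots\to a_h^c\to b_{h,j}\to d$$

Call its $h$ links into relays *entry links*, and its $h$ links out of relays *exit links*. The frame proceeds as follows:

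- (Part 1) Entry links have rate $1-u$, and exit links have rate $u$.
- (Coin) An independent fair coin is tossed. On heads, increase $\xi_c$ by $1/q$ and put $\rho=1-u$. On tails, decrease $\xi_c$ by $1/q$ and put $\rho=u$.
- (Part 2) On heads, the exit links have rate $\rho$. On tails, the entry links have rate $\rho$.
- (Part 3) Links $(s,b_{0,j})$ and $(b_{h,j},d)$ have rate $\rho$.
- (Part 4) Link $(s,d)$ has rate $1-\rho$.

In Part 1, the lookahead policy can use the entry links if the coin will be heads, and the exit links otherwise. It then carries $T_0\rho$ on the path and $T_0(1-\rho)$ on the direct link. Hence in every frame, active or idle:

$$util_k^*(T)\ge g(T_0/T)\tag{3}$$

If $q=1$, then $u=0$ always. The links of positive rate on any slot then have rate 1 and form a matching, so this case is an ON/OFF network with no interference.

### C. The Value of Stored Data

Define node values:

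$$v(s)=0,\qquad v(d)=1,\qquad v(b_{i,j})=\frac{i+j}{3D},\qquad v(a_i^c)=\frac{i-1+\xi_c}{3D}$$

These lie in $[0,1]$. Let $\Psi$ be the amount delivered so far plus $\sum_{n\ne d}v(n)Q_n$. It starts at zero and is never less than the amount delivered.

*Lemma 1:* (One Frame) Transmissions increase $\Psi$ by at most $T_0$ in an idle frame, and by at most $T_0[1-\rho h/(3qD)]$ in an active frame.

*Proof:* The idle case is immediate. We bound the gain per slot in each part of an active frame.

In Part 1, a unit of data gains $u/(3D)$ on an entry link and $(1-u)/(3D)$ on an exit link. Either kind of link therefore gains at most $u(1-u)/(3D)$ per slot. Each of these links meets one of the $h$ relays, so the total gain is at most $hu(1-u)/(3D)$.

In Part 2 after heads, the gain is at most $h(1-u)(1-u-1/q)/(3D)$. Here $1-u-1/q\ge0$, because $u<1$ is a multiple of $1/q$. After tails the gain is at most $hu(u-1/q)/(3D)$. This also holds for $u=0$, when all rates are zero. For either outcome, the bounds for Parts 1 and 2 sum to $\rho h(1-1/q)/(3D)$.

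Part 3 gains at most $\rho[v(b_{0,j})+1-v(b_{h,j})]=\rho[1-h/(3D)]$. Part 4 gains at most $1-\rho$. Adding the four bounds and multiplying by $T_0$ proves the result. □

*Lemma 2:* (Unavoidable Loss) On this network, every causal algorithm with worst case delay $W$ has gap at least $[g(1)-g(1/4)]\,\delta_0$, where:

$$\delta_0=\frac1{336}\min\left\{\frac h{qD},\ ChqDx\right\}\tag{4}$$

*Proof:* We first account for the other changes in $\Psi$. Admissions leave it unchanged, and drops cannot increase it. A coin changes it by $\pm\sum_iQ_{a_i^c}/(3qD)$. This has mean zero, because the coin is independent of the backlogs at the time it is tossed. Resetting the offsets has no effect, because the relays have received nothing for at least $W$ slots and are empty.

At the start of any frame of stage $c$, the offset has taken at most $S-1\le q^2D^2/2$ fair steps of size $1/q$. Thus $\mathbb E(\xi_c-D)^2\le D^2/2$, and the frame is active with probability at least $1/2$. Given the history before an active frame, the mean of $\rho$ is $1/2$. By Lemma 1, the expected increase of $\Psi$ over a cycle falls short of $T_0$ per frame by a total of at least $CST_0h/(12qD)$.

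A cycle has at most $2CS+1/x$ frames. The shortfall per slot is therefore at least:

$$\frac{T_0}T\cdot\frac h{12qD}\cdot\frac{CS}{2CS+1/x}\ \ge\ \frac17\cdot\frac h{12qD}\cdot\frac14\min\{1,Cq^2D^2x\}=\delta_0$$

For a fixed coin sequence, let $y_n$ be the throughput over the first $n$ cycles, averaged over the algorithm's randomness. We have shown that $\mathbb Ey_n\le T_0/T-\delta_0$ for all $n$. By Fatou's lemma, some coin sequence has $\liminf_n y_n\le T_0/T-\delta_0$.

On that sample path, (3) and Jensen's inequality give a gap of at least $g(T_0/T)-g(T_0/T-\delta_0)$. Finally, $T_0/T\le1/4$, and by concavity the slope of $g$ on $[0,1/4]$ is at least $g(1)-g(1/4)$. □

### D. Proof of the Lower Bounds in Theorem 1

For the acyclic cases, take real numbers $h_0,D_0$ that satisfy:

$$0<h_0\le D_0,\qquad h_0\le H,\qquad h_0D_0\le N,\qquad D_0\le N\tag{5}$$

Set $h=\lceil h_0/32\rceil$, $D=\lceil D_0/32\rceil$, and $C=\lfloor N/(2h)\rfloor$. Then $hD\le N/1024+N/16+1$, so $2+4hD\le N/2$ for $N\ge32$. Also $N/4\le Ch\le N/2$, and $2h+2\le H$ for $H\ge4$. The network is thus in the required class, and:

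$$336\,\delta_0\ge\min\{h/(qD),\ NqDx/4\}\tag{6}$$

For (a), take $h_0=D_0=\min\{H,\sqrt N\}$ and $q=\lceil(Nhx)^{-1/2}\rceil$. The right side of (6) is at least $\frac14\min\{1,\sqrt{Nhx}\}$, and $h\ge h_0/32$.

For (c), let $\phi$ be the minimum in the statement. Take $q=1$, $D_0=\phi/(Nx)$, and $h_0=\phi D_0$. The four conditions in (5) are then exactly $\phi\le1$, $\phi\le\sqrt{NHx}$, $\phi\le Nx^{2/3}$, and $\phi\le N^2x$. If $D=1$, then $h/D=1$. Otherwise $D\le D_0/16$, so $h/D\ge\phi/2$. Also $NDx/4\ge\phi/128$. The right side of (6) is therefore at least $\phi/128$.

For (b) and (d), merge all anchors that have the same value of $i+j$. This creates cycles. However, node values are unchanged and each frame still uses a simple path, so Lemmas 1 and 2 still hold. Take $C=1$ and $h=D=\lfloor(N-2)/4\rfloor\ge N/8$. There are $4h+2\le N$ nodes, and $336\,\delta_0=\min\{1/q,h^2qx\}$. The choice $q=\lceil(h^2x)^{-1/2}\rceil$ gives (b), and $q=1$ gives (d). □

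The construction shows where $\sqrt N$ arises. Without cycles, each of the $h+1$ layers needs its own $2D\ge2h$ anchors. We next show that no other acyclic construction can do better.

## IV. AN ORDER-OPTIMAL ALGORITHM

The usual analysis of backpressure loses a small amount at every hop. We avoid most of this loss by letting virtual data cross many links in one step, on credit. Each link crossed incurs a debt, which later transmissions repay. Debts require storage, so we allow them only on selected links. This section treats any number of sessions.

### A. Short Links

For each session, choose a real $h\ge1$ and link lengths $\ell_e>0$ such that every simple path from $s$ to $d$ has length at most 1. Call $e\in\mathcal L$ *short* if $\ell_e<1/h$, and *long* otherwise. A route has at most $h$ long links. The admission link is neither short nor long. Using natural logarithms, define:

$$\kappa=Nh+\sum_{e\text{ short}}\log\frac4{h\ell_e}\tag{7}$$

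*Lemma 3:* (Choice of Lengths) If all simple paths have at most $H$ hops, we can achieve $\kappa=NH$. In particular, $\kappa\le N^2$ is always achievable. If $\mathcal L$ is acyclic, we can achieve $\kappa\le4N^{3/2}$.

*Proof:* For the first claim take $h=H$ and $\ell_e=1/H$, so that no link is short.

If $\mathcal L$ is acyclic, number the nodes in topological order. Take $\ell_{(i,j)}=(j-i)/N$ and $h=\sqrt N$. A link is short when $j-i<\sqrt N$, and at most $N$ links share a value of $j-i$. The sum in (7) is thus at most:

$$N\int_0^{\sqrt N}\log(4\sqrt N/z)\,dz=(1+\log4)N^{3/2}\qquad\square$$

### B. Virtual Queues and the Dynamic Algorithm

Fix $V\ge2$. Each session keeps a *level* $X_n(t)$ at each node, including $o$, with $X_d$ held at zero. It also keeps a *debt* $Z_e(t)$ on each short link. All levels and debts start at zero. Define:

$$\eta=\frac1{hV},\qquad p_n(t)=\eta X_n(t),\qquad\lambda_e(z)=\ell_e[\exp(z/V)-1]$$

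A short link is *open* on slot $t$ if $Z_e(t)<V\log(4/(h\ell_e))$, and *closed* otherwise. For a link $e=(a,b)$, and for a simple path $P$ of short links from $a$ to $b$, define the weights:

$$J_e(t)=\max\{0,\ p_a(t)-p_b(t)-2\eta,\ \lambda_e(Z_e(t)-1)\}\tag{8}$$

$$U_P(t)=p_a(t)-p_b(t)-2\eta-\sum_{e\in P}\lambda_e(Z_e(t)+1)\tag{9}$$

The third entry in (8) is present only for short links. Every slot, make the following decisions using the weights at the start of the slot:

- (Auxiliary Variables) For each session, choose $\gamma(t)\in[0,1]$ to maximize $g(\gamma)/\nu-(p_o(t)+\eta)\gamma$. Add $\gamma(t)$ to $X_o$.
- (Admission) Set $R(t)=A(t)$ if $J_{(o,s)}(t)>0$, and $R(t)=0$ otherwise. Move $R(t)$ from $X_o$ to $X_s$.
- (Resource Allocation) Choose $\mu(t)\in\Gamma(t)$ to maximize $\sum_e\mu_e(t)\max_m\nu_mJ_e^{(m)}(t)$, where unacceptable links have weight zero. Offer each link of positive weight to a maximizing session.
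- (Accounting) Suppose a session is offered rate $\mu_e(t)$ on $e=(a,b)$. If the second entry in (8) attains the maximum, move $\mu_e(t)$ from $X_a$ to $X_b$. Otherwise *repay* $\mu_e(t)$ by subtracting it from $Z_e$.
- (Credit) For each session, choose amounts $w_P(t)\ge0$ on paths of open short links with $U_P(t)>0$, to maximize $\sum_Pw_P(t)U_P(t)$. The paths containing any one node may carry a total of at most 1. For each such path from $a$ to $b$, move $w_P(t)$ from $X_a$ to $X_b$, and add $w_P(t)$ to the debt of every link of $P$.
- (Dropping) At the end of every $W$th slot, drop all actual stored data. Leave levels and debts unchanged.

Actual data uses the offered rates whenever it is available, and the Credit step moves no actual data. That step is a min-cost flow problem with unit node capacities. Resource allocation is a max-weight problem of the same form as in [1], and it does not require $\Gamma(t)$ to be convex.

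### C. Bounded Queues

*Lemma 4:* (Virtual Queues) For all $t$:

$$0\le X_n(t)\le hV+1,\qquad0\le Z_e(t)\le V\log\frac4{h\ell_e}+1$$

*Proof:* We use induction on $t$. A debt falls by at most 1 per slot, and only when $\lambda_e(Z_e-1)>0$, that is, when $Z_e>1$. It rises by at most 1 per slot, and only when the link is open. This proves the debt bounds.

If $X_o\ge hV$ then $\gamma=0$, so $X_o\le hV+1$ always. Every move from $X_a$ to $X_b$ requires $X_a>X_b+2$. At most 2 units enter, and at most 2 leave, any level on one slot. A level that loses anything therefore starts above 2, and a level that receives a move starts below $hV-1$. This proves the level bounds. □

*Lemma 5:* (Actual Queues) Suppose all offered and admitted amounts are recorded as moves or repayments, and that credit is the only other change to debts and to levels of actual nodes. If $0\le X_n(t)\le X^{max}$ and $0\le Z_e(t)\le Z_e^{max}$ for all $t$, then the session never stores more than:

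$$N(X^{max}+1)+2\sum_eZ_e^{max}$$

For the above algorithm this is at most $3\kappa V$.

*Proof:* For an actual node $n\ne d$, let $B_n(t)=\sum_{\tau<t}[I_n(\tau)-O_n(\tau)]$. Then:

$$B_n(t)=X_n(t)+\sum_{e\text{ out of }n}Z_e(t)-\sum_{e\text{ into }n}Z_e(t)$$

Indeed, a move or repayment on a link changes both sides equally, while credit changes neither side. Thus $B_n$ stays in an interval whose length is $X^{max}$ plus the sum of $Z_e^{max}$ over the links at $n$.

By (1), $Q_n(t+1)\le\max[Q_n(t)+B_n(t+1)-B_n(t),1]$, even before drops. Induction gives $Q_n(t)\le1+B_n(t)-\min_{\tau\le t}B_n(\tau)$. Summing over $n$ proves the first claim. The second follows from Lemma 4, because $V\ge2$ and each logarithm in (7) exceeds 1. □

### D. Algorithm Performance

*Theorem 2:* For any link sets, any $V\ge2$, and any integer $W\ge1$, the algorithm has worst case delay $W$. On every sample path, and for all positive integers $K$ and $T$:

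$$\sum_mg_m(\overline y_m(KT))\ge\frac1K\sum_{k=0}^{K-1}util_k^*(T)-\sum_m\nu_m\left[\frac{37T}V+\frac{3\kappa_mV}W+\frac{4\kappa_mV}{KT}\right]$$

As in [1], one choice of parameters gives a bound for every $T$. Here the coefficient of $T/V$ does not depend on the number of nodes or hops.

For one session, $V=\sqrt{TW/\kappa}$ gives a gap of at most $40\nu\sqrt{\kappa x}$. If this $V$ is below 2, the same bound holds because no gap exceeds $\nu$. With Lemma 3, this proves the upper bounds in Theorem 1(a) and (b).

### E. Proof of Theorem 2

The delay bound follows from the dropping rule. The utility bound is trivial if $T>V/2$, so assume $T\le V/2$. For each session define:

$$L(t)=\frac\eta2\sum_nX_n(t)^2+\sum_{e\text{ short}}\int_0^{Z_e(t)}\lambda_e(z)\,dz$$

$$G(t)=\frac{g(\gamma)}\nu-(p_o+\eta)\gamma+RJ_{(o,s)}+\sum_{e\in\mathcal L}\mu_e^{(m)}J_e+\sum_Pw_PU_P$$

All quantities in $G(t)$ are evaluated on slot $t$.

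*Lemma 6:* (1-Slot Drift) $L(t+1)-L(t)\le g(\gamma(t))/\nu-G(t)$.

*Proof:* See Appendix A. □

The next lemma removes the dependence on hop count. A route with many closed links already has large weight. A route with few closed links can be crossed in $O(h)$ steps, using credit.

*Lemma 7:* (Route Weight) Fix a frame and a route $\pi$, and let $\underline J_e\ge0$ be the minimum of $J_e$ over the frame. There is a family $\mathcal P(\pi)$ of node-disjoint subpaths of $\pi$, whose links are short and open throughout the frame, such that for every slot $\tau$ of the frame:

$$\sum_{e\in\pi}\underline J_e+\sum_{P\in\mathcal P(\pi)}U_P(\tau)\ge p_o(\tau)+\eta-\frac{37T}V\tag{10}$$

*Proof:* By Lemma 4, $p_o(\tau)+\eta\le1+2\eta\le2$. If $\sum_{e\in\pi}\underline J_e\ge2$, the empty family suffices. Assume this sum is less than 2.

Between two slots of the frame, a level changes by at most $2(T-1)$ and a debt by at most $T-1$. Hence (8) gives, for $e=(a,b)$ and every $\tau$ in the frame:

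$$\underline J_e\ge p_a(\tau)-p_b(\tau)-4T\eta\tag{11}$$

$$\underline J_e+\ell_e\ge\ell_e\exp((Z_e(\tau)-T)/V)\quad\text{if $e$ is short}\tag{12}$$

If a short link is closed on some slot of the frame, then (12) gives $\underline J_e\ge(4/h)\exp(-1/2)-1/h\ge1/h$. The route therefore has fewer than $2h$ such links. Mark these links, the long links, and the admission link. At most $4h$ links are marked.

Let $\mathcal P(\pi)$ consist of the maximal subpaths of unmarked links. They are node-disjoint. Each follows a marked link, so there are at most $4h$ of them.

Since $(T+1)/V\le2T/V\le1$, we have $\exp((T+1)/V)\le1+4T/V$. Then (12) gives:

$$\lambda_e(Z_e(\tau)+1)\le\underline J_e+\frac{4T}V(\underline J_e+\ell_e)$$

Thus, for each $P\in\mathcal P(\pi)$ from $a$ to $b$:

$$\sum_{e\in P}\underline J_e+U_P(\tau)\ge p_a(\tau)-p_b(\tau)-2\eta-\frac{4T}V\sum_{e\in P}(\underline J_e+\ell_e)\tag{13}$$

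Add (11) over the marked links and (13) over the subpaths. The differences $p_a-p_b$ telescope to $p_o(\tau)$. The terms $\underline J_e+\ell_e$ total at most 3. The left side of (10) is therefore at least:

$$p_o(\tau)-16hT\eta-8h\eta-12T/V$$

This proves (10), because $h\eta=1/V$ and $\eta\le1/V$. □

Now fix frame $k$. On each slot the algorithm maximizes $\sum_m\nu_mG_m$. The maximum is unchanged if we allow rates in the convex hull of $\Gamma(\tau)$, or credit on open paths of non-positive weight.

Compare the algorithm with the following choice for each session on slot $\tau$: take $\gamma=r^*$, $R=A(\tau)$, link rates $\mu_e^*(\tau)$, and credit $f_\pi$ on every member of $\mathcal P(\pi)$, summed over routes. The credit is feasible, because the members of each family are node-disjoint and $\sum_\pi f_\pi\le1$. By (2), with the admission link included in the sums:

$$\sum_\tau\sum_e\mu_e^*(\tau)J_e(\tau)\ge T\sum_\pi f_\pi\sum_{e\in\pi}\underline J_e$$

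Multiply (10) by $f_\pi$, and sum over routes and slots. The resulting terms $(p_o(\tau)+\eta)r^*$ cancel those in $G$, so the comparison choice has a total of at least $T[g(r^*)/\nu-37T/V]$ over the frame. Hence:

$$\sum_{\tau=kT}^{kT+T-1}\sum_m\nu_mG_m(\tau)\ge T\,util_k^*(T)-\frac{37T^2}V\sum_m\nu_m$$

Sum over frames, and use Lemma 6 with $L_m(0)=0$ and $L_m(KT)\ge0$. Let $\overline\gamma_m$ be the average of $\gamma_m$ over the first $KT$ slots. Jensen's inequality gives:

$$\sum_mg_m(\overline\gamma_m)\ge\frac1K\sum_{k=0}^{K-1}util_k^*(T)-\frac{37T}V\sum_m\nu_m\tag{14}$$

Each session admits $KT\overline\gamma-X_o(KT)$ units, and $X_o(KT)\le hV+1\le\kappa V$. By Lemma 5, it drops at most $3\kappa V$ units every $W$ slots and stores at most $3\kappa V$ at the end. Therefore:

$$\overline y(KT)\ge\overline\gamma-\frac{3\kappa V}W-\frac{4\kappa V}{KT}$$

Since $g$ is non-decreasing with slope at most $\nu$, this and (14) prove the theorem. □

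## V. NETWORKS WITHOUT INTERFERENCE

Without interference, a single session can repay debts on all links at once. If credit follows the previous frame's optimal flow, the debts need no prices and stay of size $O(T)$.

*Theorem 3:* Consider one session with no interference, and suppose $T$ is known. There are deterministic algorithms with worst case delay $W$ and the following guarantees.

(a) For any link set, the gap is at most $5\nu N^2x$.

(b) Suppose $h\ge1$, $F\subseteq\mathcal L$, and every simple path from $s$ to $d$ has at most $h$ links outside $F$. Then the gap is at most $\nu(35\sqrt{Nhx}+4|F|x)$.

*Proof:* Both algorithms drop all stored data every $W$ slots. At the end of frame $k$ they compute route rates $f_\pi^k$ satisfying (2). On each slot of frame $k+1$ they take credit $f_\pi^k$ on certain node-disjoint subpaths of each route $\pi$, specified below. They take no credit in frame 0.

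Let $w_e(t)$ be the total credit charged to link $e$ on slot $t$. A link that keeps a debt is offered rate $\min[\hat\mu_e(t),Z_e(t)+w_e(t)]$, recorded as a repayment. Thus:

$$Z_e(t+1)=\max[Z_e(t)+w_e(t)-\hat\mu_e(t),0]$$

It follows that $Z_e(t)$ is the sum of $w_e-\hat\mu_e$ over some interval, possibly empty. By (2), the credit charged in a frame is at most $T$, and is also at most the link's total capacity in the preceding frame. Apart from the first two frames that the interval meets, each frame's credit is therefore covered by capacity inside the interval. Hence $Z_e(t)\le2T$.

For (a), keep a debt on every link, including the admission link, whose capacity is $A(t)$. Take credit on entire routes, so that the levels of actual nodes remain zero. Lemma 5 bounds the backlog by $N+4N^2T\le5N^2T$. At the end of any frame, total admissions are within $3T$ of those of the lookahead policy. Jensen's inequality now gives the result.

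For (b), put $V=\sqrt{TW/(Nh)}$ and $\eta=1/(hV)$. We may assume $V\ge2$, since otherwise the claimed bound exceeds $\nu$. Use the auxiliary variable and admission rules of Section IV, and keep debts only on $F$.

Give each link outside $F$, and each path in $F$, the weight $\max[0,p_a-p_b-2\eta]$, where $a$ and $b$ are its endpoints. A link outside $F$ is offered its full rate when its weight is positive, and this is recorded as a move. Credit is taken on those maximal subpaths of $\pi$ in $F$ that have positive weight.

The level bounds of Lemma 4 hold by the same proof. By Lemma 5, the backlog is at most $2NhV+4|F|T$. Lemma 6 also holds with these weights, if we omit the debts from $L$ and the repayments from $G$.

Assign to frame $k$ the auxiliary, admission and link terms of $G$ in that frame, together with the credit terms in frame $k+1$. A route splits into at most $2(h+1)\le4h$ pieces, each being a link outside $F$ or a maximal subpath in $F$. For any slot $\tau$ of frame $k$, a piece from $a$ to $b$ has weight at least $p_a(\tau)-p_b(\tau)-8T\eta$ throughout both frames. The minimum weights of the pieces therefore sum to at least:

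$$p_o(\tau)-32T/V\ge p_o(\tau)+\eta-33T/V$$

By (2) and the optimality of $\gamma(\tau)$, the terms assigned to frame $k$ total at least $T[g(r^*)/\nu-33T/V]$. Sum over frames as in Section IV-E. The credit assigned to the last frame is bounded independently of $K$, so it does not affect the limit. The gap is at most:

$$\nu\left[\frac{33T}V+\frac{2NhV+4|F|T}W\right]=\nu\left(35\sqrt{Nhx}+4|F|x\right)\qquad\square$$

We can now complete the proof of Theorem 1. Part (d), and the term $N^2x$ in part (c), follow from Theorem 3(a). The term $\sqrt{NHx}$ follows from Theorem 2.

It remains to achieve $Nx^{2/3}$ for an acyclic link set. If $x<N^{-3}$, then $N^2x$ is already smaller. Otherwise put $h=Nx^{1/3}\ge1$, number the nodes in topological order, and let $F$ contain the links $(i,j)$ with $j-i<N/h$. Every path has at most $h$ other links, and $|F|\le N^2/h$. Theorem 3(b) gives a gap of at most $39\nu Nx^{2/3}$. □

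## VI. CONCLUSIONS

For one session on the worst acyclic link set, the factor $N^2H$ in the delay guarantee obtained from [1] can be reduced to $N\min\{H,\sqrt N\}$ and no further. The hop-limited link sets of [1] can also be dispensed with, and the optimal factor is then $N^2$. Removing interference improves the dependence on accuracy, but at fixed small accuracy it leaves both exponents of $N$ unchanged. Our subquadratic algorithms are centralized. Whether decisions based only on neighboring queues can attain $N^{3/2}$ remains open.

## APPENDIX A — PROOF OF LEMMA 6

Suppose a level $X_n$ gains $\alpha$ and loses $\beta$ on a slot, with $\alpha,\beta\in[0,2]$. Its term in $L$ changes by:

$$p_n(\alpha-\beta)+\frac\eta2(\alpha-\beta)^2\le(p_n+\eta)\alpha-(p_n-\eta)\beta$$

The right side also bounds the change at $d$, where the change is zero and $p_d=\beta=0$.

Suppose a debt $Z_e$ gains $\alpha$ and loses $\beta$, with $\alpha,\beta\in[0,1]$. By the mean value theorem, its term changes by $\lambda_e(z)(\alpha-\beta)$ for some $z$ within 1 of $Z_e$. Since $\lambda_e$ is increasing, this is at most:

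$$\lambda_e(Z_e+1)\alpha-\lambda_e(Z_e-1)\beta$$

Add these bounds and group them by decision. The auxiliary variable contributes $(p_o+\eta)\gamma$. Each unit admitted or offered on a link $e$ contributes $-J_e$, whether it is recorded as a move or as a repayment. Each unit of credit on a path $P$ contributes $-U_P$. The total is $g(\gamma)/\nu-G$. □
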